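\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\OP}{O_{\mathbb{P}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title[Asymptotic normality of the 20-60-20 test statistic]{Short proof of asymptotic normality for the fat-tail test based on conditional second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a short proof of the theorem of Jelito and Pitera that their fat-tail test statistic is asymptotically standard normal for Gaussian samples. We observe that the equation which defines the 20/60/20 split is a tangency condition for the parabolas behind the three conditional variances. Because of this, completing one square turns the statistic into a normalised sum of i.i.d.\ variables, up to an error of order $n^{-1/2}$. The proof needs only Chebyshev's inequality, the univariate Central Limit Theorem, and Slutsky's Theorem. It also yields a one-line formula for the normalising constant.
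\end{abstract}

\maketitle

\section{Introduction}

It was shown in \cite{JawPit2016} that a normal population can be cut into three groups, in a ratio close to 20/60/20, which all have the same variance. \cite{JelPit2021} built a normality test on this fact. Their statistic $N$ compares the sample variances of the two outer groups with that of the central one, and their main theorem says that $N$ is asymptotically standard normal under the null hypothesis.\footnote{This is Theorem 5.1 in arXiv:1811.05464; we refer to the numbering of that version throughout.} See \cite{Woz2024} for a bivariate analogue, and \cite{Bie2026} for the same split under other measures of dispersion.

In this paper we prove that theorem in a simpler way. The difficulty is that the groups are formed by rank, so $N$ is not built from sums of independent terms. If we form the groups by value instead, using the theoretical quantiles, then some observations change group and their effect has to be controlled.

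There are well-established ways of doing this for a single group. The original proof adapts the treatment of the trimmed mean in \cite{Sti1973}. It obtains, in four lemmas, the consistency and the limit law of a conditional mean and the limit law of a conditional variance, and then joins the three groups by a trivariate Central Limit Theorem. One could shorten this by comparing trimmed sums with Winsorised ones, see e.g.\ \cite{Gri2017}, or by using an exact decomposition of integrated quantiles, see \cite{BeaKaj2026}. One could also quote a limit theorem for $L$-statistics and apply the delta method; see \citet[Chapter 8]{Ser1980} or \citet[Chapter 22]{Vaa1998}. Each of these routes first linearises the trimmed moments of every group to precision $o(n^{-1/2})$. A moved observation then causes an error proportional to its distance from the cut point, so one must control both this distance and the number of such observations; see e.g.\ inequality (3.12) in \cite{Gri2017}. The centring and the limit variance of $N$ require further calculations.

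Our approach is to add the three variances first. The equation that defines the split then makes the first-order errors cancel, and a moved observation costs only a multiple of its \emph{squared} distance from the cut point. Consequently, the crudest estimate is enough: we bound the number of moved observations by $n$. We need no counting argument, no boundary correction terms, no limit law for any conditional moment, and no covariance matrix. What is left is the sample mean of one explicit function, from which the centring and the normalising constant are read off.

Some ingredients are not new. Locating the moved observations between the sample quantile and the theoretical one is the device of \cite{Sti1973}, centring each group at its theoretical mean is done in \cite{JelPit2021}, and the rate of convergence of a sample quantile is a textbook fact. We prove what we need of each. The cancellation, and the resulting form of $N$, have to the best of our knowledge not been noted before.

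The paper has the following structure. Section~\ref{S:rule} fixes the split and Section~\ref{S:stat} defines the statistic. Section~\ref{S:math} contains the theorem with its complete proof, and Section~\ref{S:end} comments on the scope of the method. The normalising constant is evaluated in Appendix~\ref{A:rho}.

\section{The 20-60-20 Rule as a tangency condition}\label{S:rule}

Let $Z$ be a standard normal random variable with distribution function $\Phi$ and density $\phi$. The split is defined by the unique negative root of
\begin{equation}\label{eq:root}
-x\Phi(x)-\phi(x)(1-2\Phi(x))=0;
\end{equation}
see \citet[Lemma 3.3]{JawPit2016}. We denote this root by $-c$ and set
\[
q:=\Phi(-c)\approx 0.19809,\qquad p:=1-2q,\qquad m:=\phi(c)/q.
\]
The points $\pm c$ cut the line into left, middle, and right sets $L$, $M$, and $R$. Their probabilities and the conditional means of $Z$ on them are
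\[
(p_L,p_M,p_R):=(q,p,q),\qquad (\mu_L,\mu_M,\mu_R):=(-m,0,m).
\]
In this notation, \eqref{eq:root} reads
\begin{equation}\label{eq:key}
c=pm.
\end{equation}
This is the only property of the split that we use. In particular, we do not quote the equality of the three conditional variances.

Equation \eqref{eq:key} has a geometric meaning. In the contrast ``left variance plus right variance minus twice the middle variance'', a point $x$ contributes $-2x^2/p$ if it is counted in $M$, and $(x-m)^2/q$ if it is counted in $R$. The slopes of these parabolas at $c$ are $-4c/p$ and $2(c-m)/q$, and they agree exactly when $c=pm$. Thus, after a vertical shift, the parabolas are tangent at the cut point.

\section{Test statistic}\label{S:stat}

Let $X_1,\ldots,X_n$ be an i.i.d.\ sample from $X$, where $n\geq 6$, with order statistics $X_{(1)}\leq\ldots\leq X_{(n)}$. We put $k:=\lfloor nq\rfloor$ and $l:=\lfloor n(1-q)\rfloor$, and divide the ranks into
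\[
I_L:=\{1,\ldots,k\},\qquad I_M:=\{k+1,\ldots,l\},\qquad I_R:=\{l+1,\ldots,n\}.
\]
For $A\in\{L,M,R\}$, the set $I_A$ has $n_A=np_A+O(1)$ elements, and the conditional sample mean and variance are
\[
\overline X_A:=\frac1{n_A}\sum_{i\in I_A}X_{(i)},\qquad
\hat\sigma^2_A:=\frac1{n_A}\sum_{i\in I_A}\left(X_{(i)}-\overline X_A\right)^2.
\]
Writing $\hat\sigma^2$ for the variance of the whole sample (with divisor $n$), the statistic of \cite{JelPit2021} is
\begin{equation}\label{eq:N}
N:=\frac{\sqrt n\,T}{\rho\,\hat\sigma^2},\qquad\text{where}\quad T:=\hat\sigma^2_L+\hat\sigma^2_R-2\hat\sigma^2_M.
\end{equation}
We specify the normalising constant by
\begin{equation}\label{eq:psi}
\rho:=\sqrt{\bE[\psi(Z)^2]},\qquad \psi(x):=\frac{(|x|-c)_+^2}{pq}-\frac{2x^2}{p}+4qm^2,
\end{equation}
where $x_+:=\max\{x,0\}$. Since $\psi$ is continuous, grows quadratically, and has $\psi(0)>0$, we get $0<\rho<\infty$. Appendix~\ref{A:rho} confirms that this is the constant $\rho\approx1.7885$ of the original paper.

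\section{Asymptotic results}\label{S:math}

As usual, $U_n=\OP(a_n)$ means that the sequence $(U_n/a_n)$ is bounded in probability. By Chebyshev's inequality, the average of $n$ i.i.d.\ square integrable variables equals their expectation plus $\OP(n^{-1/2})$.

\begin{theorem}\label{th:main}
Let $X$ be normal with mean $\mu$ and standard deviation $\sigma>0$. Then, with the constant $\rho$ from \eqref{eq:psi}, which does not depend on $\mu$, $\sigma$, or $n$, we have
\[
N\xrightarrow{\,d\,}\mathcal N(0,1),\qquad n\to\infty.
\]
More precisely,
\begin{equation}\label{eq:linear}
N=\frac1{\rho\sqrt n}\sum_{i=1}^n\psi\left(\frac{X_i-\mu}{\sigma}\right)+\OP(n^{-1/2}).
\end{equation}
\end{theorem}

We prepare the proof with two short lemmas. The first one contains the algebra, including the tangency described in Section~\ref{S:rule}.

\begin{lemma}\label{lm:algebra}
We have $\bE[(Z-c)_+]=q(m-c)$, $\bE[\psi(Z)]=0$, and
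\begin{equation}\label{eq:square}
\frac{(x-m)^2}{q}=\frac{(x-c)^2}{pq}-\frac{2x^2}{p}+2m^2,\qquad x\in\bR.
\end{equation}
\end{lemma}

\begin{proof}
Since $\phi'(x)=-x\phi(x)$, we get $\bE[(Z-c)_+]=\phi(c)-cq=q(m-c)$. Integration by parts and \eqref{eq:key} give
\[
\bE[(Z-c)_+^2]=q-c\,\bE[(Z-c)_+]=q-2pq^2m^2,
\]
so that $\bE[\psi(Z)]=(2/p-4qm^2)-2/p+4qm^2=0$. Finally, as $p+2q=1$, we have $p(x-m)^2+2qx^2=(x-pm)^2+2pqm^2$, and \eqref{eq:square} follows from \eqref{eq:key} after dividing by $pq$.
\end{proof}

The second lemma replaces selection by rank with selection by value.

\begin{lemma}\label{lm:tail}
Let $X$ be standard normal and let $j=j_n$ be integers such that $j=n(1-q)+O(1)$. Then, for $r\in\{1,2\}$,
\[
\frac1n\sum_{i>j}\left(X_{(i)}-c\right)^r=\frac1n\sum_{i=1}^n(X_i-c)_+^r+\OP(n^{-r/2}).
\]
\end{lemma}

\begin{proof}
The left sum adds $(X_{(i)}-c)^r$ over $i>j$, and the right sum adds it over $X_{(i)}>c$. If exactly one of these two conditions holds, then $X_{(i)}$ lies between $c$ and $X_{(j)}$. Hence, the two averages differ by at most $|X_{(j)}-c|^r$.

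It remains to recall why $X_{(j)}-c=\OP(n^{-1/2})$. Let $F_n$ be the empirical distribution function, fix $t>0$, and put $h:=t/\sqrt n$. If $|X_{(j)}-c|>h$, then $F_n(c+h)<j/n$ or $F_n(c-h)\geq j/n$. But $F_n(c\pm h)$ has variance at most $1/(4n)$ and mean $\Phi(c\pm h)=j/n\pm(\phi(c)+o(1))h$. By Chebyshev's inequality, $\limsup_{n}\bP[|X_{(j)}-c|>h]\leq 1/(2t^2\phi(c)^2)$, which tends to $0$ as $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Increasing affine maps of the sample do not change $N$, so we assume that $\mu=0$ and $\sigma=1$. Lemma~\ref{lm:tail} covers the right group with $j=l$. It also covers the left group, when applied to the sample $(-X_i)$ with $j=n-k$.

First, we centre the groups. Lemma~\ref{lm:tail} with $r=1$ and Lemma~\ref{lm:algebra} give
\[
\tfrac{n_R}{n}\left(\overline X_R-c\right)=q(m-c)+\OP(n^{-1/2}),
\]
so $\overline X_R=m+\OP(n^{-1/2})$, and likewise $\overline X_L=-m+\OP(n^{-1/2})$. It follows that $n_M\overline X_M=\sum_i X_i-n_L\overline X_L-n_R\overline X_R=\OP(n^{1/2})$. Thus $(\overline X_A-\mu_A)^2=\OP(n^{-1})$ for each $A\in\{L,M,R\}$, and
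\begin{align*}
\hat\sigma^2_A&=\frac1{n_A}\sum_{i\in I_A}\left(X_{(i)}-\mu_A\right)^2-\left(\overline X_A-\mu_A\right)^2\\
&=\frac1{np_A}\sum_{i\in I_A}\left(X_{(i)}-\mu_A\right)^2+\OP(n^{-1});
\end{align*}
here we also used that $1/n_A-1/(np_A)=O(n^{-2})$ and that the sum is at most $\sum_{i=1}^n(X_i-\mu_A)^2=\OP(n)$.

Next, we insert this into $T$ and apply \eqref{eq:square}, with $x=-X_{(i)}$ for $i\in I_L$ and $x=X_{(i)}$ for $i\in I_R$. The term $-2X_{(i)}^2/p$ now appears once for every $i$, and the constant $2m^2$ appears $2nq+O(1)$ times. Hence,
\begin{align*}
T&=\frac1{npq}\bigg(\sum_{i\in I_L}\left(-X_{(i)}-c\right)^2+\sum_{i\in I_R}\left(X_{(i)}-c\right)^2\bigg)\\
&\quad{}-\frac2{np}\sum_{i=1}^nX_i^2+4qm^2+\OP(n^{-1}).
\end{align*}
Since $(-x-c)_+^2+(x-c)_+^2=(|x|-c)_+^2$, Lemma~\ref{lm:tail} with $r=2$ yields
\[
T=\frac1n\sum_{i=1}^n\psi(X_i)+\OP(n^{-1}).
\]
The variables $\psi(X_i)$ are i.i.d.\ with mean $0$ and variance $\rho^2$, and $\hat\sigma^2=1+\OP(n^{-1/2})$. This gives \eqref{eq:linear}, and the limit law follows from the Central Limit Theorem and Slutsky's Theorem.
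\end{proof}

\begin{remark}
The proof uses the cut ranks only through $k=nq+O(1)$ and $l=n(1-q)+O(1)$, and the divisors only up to $O(1)$. Hence, it applies as it stands to the other quantile conventions and to the unbiased variances considered in \citet[Remarks 5.6 and 5.7]{JelPit2021}.
\end{remark}

\section{Concluding remarks}\label{S:end}

We have shown that the limit law of $N$ follows from the identity \eqref{eq:square} and one bound on a sample quantile. The expansion \eqref{eq:linear} also tells us what the test measures near the null hypothesis. The function $H(x):=x^2-(|x|-c)_+^2$ is twice the loss function of \cite{Hub1964} with threshold $c$, and $pq\,\psi(x)$ equals $px^2-H(x)$ up to an additive constant. To first order, $N$ therefore compares the mean square of the standardised data with their mean Huber loss.

The shortcut relies on the weights $(1,-2,1)$ in $T$. For a single conditional variance, or for the one-tail contrast $\hat\sigma^2_L-\hat\sigma^2_M$, there is no tangency, and the more general lemmas of \cite{JelPit2021} remain the appropriate tool.

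\appendix
\section{Closed form of the normalising constant}\label{A:rho}

The proof of Theorem~\ref{th:main} does not depend on this appendix. Here we evaluate $\rho$ and match it with the original constant.

\begin{corollary}
The constant $\rho$ from \eqref{eq:psi} satisfies
\[
\rho^2=\frac{6+2m^2(1-12q+8q^2)}{pq}-4m^4(1-2pq).
\]
\end{corollary}

\begin{proof}
Let $J_0:=q$ and $J_r:=\bE[(Z-c)_+^r]$ for $r\geq1$. Integration by parts gives $J_{r+1}+cJ_r=rJ_{r-1}$ for $r\geq 1$. With $u:=2pqm^2$, we have $cJ_1=qu$ and $2qc^2=pu$, so
\[
J_2=q(1-u),\qquad 2J_4=6J_2-4cJ_1+2c^2J_2=6q-10qu+pu(1-u).
\]
For $W:=(|Z|-c)_+^2$, we get $\bE[W]=2J_2$, $\bE[W^2]=2J_4$, and
\[
\bE[WZ^2]=2(J_4+2cJ_3+c^2J_2)=2(3J_2+2cJ_1)=2J_2+4q,
\]
that is, $\Cov(W,Z^2)=4q$. As $\Var(Z^2)=2$, we obtain
\begin{align*}
p^2q^2\rho^2=\Var(W-2qZ^2)&=2J_4-4J_2^2-8q^2\\
&=6pq+u(1-12q+8q^2)-u^2(1-2pq),
\end{align*}
and it remains to divide by $p^2q^2$.
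\end{proof}

For $q\approx0.1980896$ and $m\approx1.4051598$, this gives $\rho\approx1.7885$.

In \cite{JelPit2021}, for a standard normal sample, $\rho^2$ is defined as the variance of $Y^L/q-2Y^M/p+Y^R/q$. Their variable $Y^A$ is the centred version of $(\pi_A(Z)-\mu_A)^2$, where $\pi_A(x)$ denotes the point of the closure of $A$ nearest to $x$. This combination is a continuous function of $Z$, and by \eqref{eq:square} it differs from $\psi(Z)$ by a constant on each of $L$, $M$, and $R$. Since $\psi$ is continuous and both variables are centred, they are equal. Thus, the two definitions of $\rho$ coincide.

\end{document}
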